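# Asymptotically Optimal Real-Time Protocol for Charging Large Poisson Fleets of Electric Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how flat the electric load can be made when a large fleet of electric vehicles (EVs) must be charged as it arrives. Time is slotted, and arrivals are Poisson with a known daily pattern and any bounded mix of deadlines, energy demands and rate limits. There are $N$ arrivals per day on average. The base load is $N$ times a periodic profile, which may be any profile outside finitely many hyperplanes. We prove that the least long-run load variance is a quadratic polynomial in $N$ up to $o(1)$, and we identify all three coefficients, both in real time and offline. A decentralized protocol without iterations meets every deadline and attains the real-time optimum up to $o(1)$. The constant term is exactly six times larger in real time than offline. In particular, with constant base load, time-homogeneous arrivals and some flexible EVs, the optimal variance converges to an explicit finite constant as the fleet grows.

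**Index Terms**—Decentralized control, electric vehicle charging, load variance, real-time scheduling, valley-filling.

## NOTATION

We write $x^+=\max\{x,0\}$. Constants $K$ and those in $O(\cdot)$ do not depend on $N$, and $o(1)$ refers to $N\to\infty$. For random variables $Y_j$ indexed by days,

$$\bar E\,Y_j:=\lim_{J}\frac1J\sum_{j\le J}E\,Y_j ,$$

with the limit taken along a free ultrafilter. Thus $\bar E$ is linear and ignores shifts and finitely many days. Our estimates are uniform in the ultrafilter, so they also hold for upper and lower limits.

| Symbol | Meaning |
|---|---|
| $T$, $N$ | Slots per day, mean arrivals per day |
| $\theta$, $\mu$ | Type of an EV, distribution of types |
| $Nd$, $X$ | Base load, total load |
| $h$ | Lookahead, in slots |
| $x^*$ | Optimal mean load, divided by $N$ |
| $u$ | Deviation $X-Nx^*$ |
| $C$, $\Lambda$ | A finite pool, a perpetual pool |

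## I. INTRODUCTION

A parked EV can usually draw its energy at many different times, and a utility can use this freedom to flatten the load. Gan, Topcu and Low [1] solved the resulting problem when all EVs are known in advance. They showed that one load profile is optimal for every strictly convex cost, and that a decentralized iteration finds it. For EVs that arrive over time they proposed a heuristic and left its performance open. The underlying question is how flat any real-time controller can make the load, and whether decentralized control can do as well.

Work on this question falls into three groups. Competitive analysis [2], [3] bounds the ratio of online to offline cost on every input. For quadratic cost and $N$ vehicles, this leaves an additive uncertainty of order $N^2$. Model predictive control is analyzed in [4], [5], where variance formulas are derived under the assumption that a valley-filling schedule exists at each step. Finally, Nakahira, Ferragut and Wierman [6] find the least variance under Poisson arrivals, in continuous time, when each job uses only its own data. They note that the optimal centralized policy is unknown.

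We also build on work about storage. Identical deferrable loads are compared with a battery in [7], and a deadline queue is approximated by a doubly reflected Brownian motion in [8]. For a Brownian motion followed within a fixed tube, Lifshits and Setterqvist [9] found the best causal rule by minimizing Fisher information. Lifshits and Podchishchailov [10] found the offline constant and limit law. The numbers $\pi^2$ and $\pi^2/6$ below, and the associated densities, originate in those two papers.

Our contributions, for Poisson fleets with known statistics and generic periodic base load, are the following. First, we show that a heterogeneous, rate-limited fleet splits time into *pools*, each of which acts either as one isolated valley or as one battery with an explicit capacity. Second, we determine the optimal real-time and offline variances up to an additive $o(1)$, although they can be of order $N^2$. Valley-filling is not assumed, and the lower bounds cover all centralized policies. Third, we give a decentralized protocol that attains the real-time optimum to the same accuracy. Finally, we describe the load under every asymptotically optimal policy, and show that the independence of the cost function proved in [1] fails in real time.

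Section II formulates the problem. Section III describes the optimal load, and Section IV gives the protocol. Sections V and VI contain case studies and extensions. The lower bounds are proved in the appendix.

## II. PROBLEM FORMULATION

Day $j\ge1$ consists of the slots $(j-1)T+1,\dots,jT$. A *type* $\theta$ specifies an arrival slot $a\in\{1,\dots,T\}$, rate bounds $\underline r\le\overline r$ in $\mathbb R^{2T}$, and a charging rate sum $R$. The bounds vanish outside $[a,a+T-1]$, and $\{t:\underline r(t)<\overline r(t)\}$ is an interval, possibly empty. The feasible profiles form the set

$$F_\theta:=\Big\{r:\ \underline r\le r\le\overline r,\ \sum_t r(t)=R\Big\},$$

which is assumed nonempty. An EV of [1] has $\underline r=0$, and its $\overline r$ is constant between plug-in and deadline.

Fix a distribution $\mu$ of types with uniformly bounded rates. The EVs of each day form a Poisson process of types with intensity $N\mu$, independently across days. Profiles and arrival slots of day $j$ are shifted by $(j-1)T$. Fix also a $T$-periodic profile $d$. The total load is

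$$X(t):=Nd(t)+\sum_n r_n(t).$$

Its long-run mean is $Nm$, where $m:=\big(\sum_{t=1}^Td(t)+\int R\,d\mu\big)/T$.

**Definition 1:** A *policy with lookahead* $h\in\{0,1,\dots,\infty\}$ gives every EV a feasible profile. Its rates at slot $t$ may depend on $N,\mu,d$, on independent randomness, and on the EVs arriving by slot $t+h$. It is *real-time* if $h=0$ and *offline* if $h=\infty$. Its cost is

$$V:=\limsup_{J\to\infty}\frac1J\sum_{t=1}^{JT}E\,(X(t)-Nm)^2 .$$

Thus $V/T$ is the load variance. Let $V_N(h)$ be the infimum of $V$ over policies with lookahead $h$.

*Remark 1:* Sum a bounded function of the type over the EVs of a fixed number of days, and subtract the mean. We call the result a *centered sum*. Its cumulants are $O(N)$, so all its $L^p$ norms are $O(\sqrt N)$. For any fixed $\varepsilon>0$, it therefore exceeds $\varepsilon N^{2/3}$ in absolute value with probability smaller than any power of $1/N$.

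## III. OPTIMAL LOAD PROFILE

### A. The Mean Load

A *plan* is a measurable choice $y_\theta\in F_\theta$. Its mean load is the periodic profile

$$x_y(t):=d(t)+\int\big(y_\theta(t)+y_\theta(t+T)\big)\,d\mu,\qquad 1\le t\le T.$$

**Property 1:** The set $\mathcal Y:=\{\int y_\theta\,d\mu: y\text{ a plan}\}$ is a polytope.

*Proof:* An ordering of the $2T$ slots defines a greedy plan: start at $\underline r$ and fill the slots in that order until the sum is $R$. Any linear function is minimized on every $F_\theta$ by the greedy plan that sorts its coefficients. Hence the convex set $\mathcal Y$ is the convex hull of the means of the finitely many greedy plans. ∎

Let $x^*$ be the unique mean load of least Euclidean norm, and call a plan *optimal* if $x_y=x^*$. By the first order condition, an optimal plan satisfies, for almost every $\theta$,

$$y_\theta\in F^*_\theta:=\operatorname*{argmin}_{r\in F_\theta}\langle x^*,r\rangle .$$

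The greedy rule provides a value $p_\theta$ of $x^*$ such that

$$F_\theta^*=\{r\in F_\theta:\ r=\overline r\text{ where }x^*<p_\theta,\ \ r=\underline r\text{ where }x^*>p_\theta\}.\tag{1}$$

Let $W_\theta$ be the set of slots at which $r(t)$ is not constant over $F_\theta^*$. Either it is empty, or it equals $\{t:\underline r(t)<\overline r(t),\ x^*(t)=p_\theta\}$.

**Definition 2:** The profile $d$ is *regular* if some optimal plan $y^\circ$ satisfies $\underline r<y^\circ_\theta<\overline r$ on $W_\theta$ for almost every $\theta$.

**Property 2:** For each $\mu$, every $d$ outside a finite union of hyperplanes is regular.

*Proof:* Consider the polytope $P=\{x_y-d\}$, which does not depend on $d$. Let $P_1$ be its face minimizing $\langle x^*,\cdot\rangle$. Let $P_0\subseteq P_1$ be the face that has $x^*-d$ in its relative interior.

Suppose $P_0\ne P_1$. Let $\Pi$ be the orthogonal projection whose kernel is the direction space of $P_0$. Fix $p\in P_0$ and a direction $v$ of $P_1$ with $\Pi v\neq0$. Since $x^*$ is orthogonal to the directions of $P_1$, we have $x^*=\Pi(d+p)$ and $\langle d+p,\Pi v\rangle=0$. So $d$ lies in a hyperplane determined by the pair of faces.

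Otherwise $x^*-d$ is relatively interior to $P_1$. Let $y^c_\theta\in F_\theta^*$ fill the same fraction of each range $[\underline r(t),\overline r(t)]$, $t\in W_\theta$. This fraction is strictly between 0 and 1. For small $\varepsilon>0$ there is a plan $y'_\theta\in F^*_\theta$ such that $\varepsilon y^c+(1-\varepsilon)y'$ has mean load $x^*$. Take this mixture as $y^\circ$. ∎

From now on $d$ is regular. We discard the null set of types that violate Definition 2 or whose set $W_\theta$ occurs with probability zero.

### B. Pools

**Definition 3:** Join two slots of $\mathbb Z$ if they lie in a common set $W_\theta+jT$, $j\in\mathbb Z$. The connected components are the *pools*.

Each $W_\theta$ is a run of consecutive elements of a level set of $x^*$, and hence so is each pool. Write $t^-$ and $t^+$ for the neighbors of $t$ in its pool. Whenever $t^+$ exists, a positive mass of EVs is free to vary at both $t$ and $t^+$. The amount $R_C$ that an EV draws in a pool $C$ is the same for all its profiles in $F_\theta^*$.

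A pool with two slots at distance at least $T$ meets its own translate by $T$, and is therefore a whole level set. We call it *perpetual*. All other pools are *finite*.

Consider a finite pool $C=\{t_1<\dots<t_k\}$. Let $G_i$ be the centered sum of $R_C$ over the EVs that become known after $t_{i-1}$ and by $t_i$. Here $G_1$ includes all EVs known by $t_1$, and an EV becomes known $h$ slots before it arrives. The $G_i$ are independent, and we write $EG_i^2=Nv_i$. For pools starting on day 2 or later, $v_i$ depends neither on $N$ nor on the day. Define the *target*

$$q(t_i):=\sum_{l\le i}\frac{G_l}{k-l+1}.\tag{2}$$

As in [4], it spreads each surprise evenly over the remaining slots. We have

$$\sum_iq(t_i)=\sum_iG_i,\qquad \sum_iE\,q(t_i)^2=N\sum_i\frac{v_i}{k-i+1}.\tag{3}$$

Now consider a perpetual pool $\Lambda$ with $k$ slots per day. Let $\xi_j$ be the centered sum of $R_\Lambda$ over the EVs of day $j$. Its variance is $N\sigma^2$, where $\sigma^2:=\int R_\Lambda^2\,d\mu$. The *carry-over* of a profile is

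$$b(r):=\sum_{t\in\Lambda,\ t>T}r(t).$$

Let $y^-$ and $y^+$ be optimal plans that minimize and maximize $\int b(y_\theta)\,d\mu$, with values $b^-$ and $b^+$. They exist by Property 1. The *capacity* of $\Lambda$ is $B:=b^+-b^-$.

**Property 3:** The capacity is positive. Moreover, there are a periodic $\kappa$ supported on $\Lambda$ and a bounded function $\psi$ with

$$b(r)\le\langle\kappa,r\rangle+\psi(\theta)\quad(r\in F_\theta^*),\qquad \int\psi\,d\mu+\sum_{t=1}^T\kappa(t)\big(x^*(t)-d(t)\big)=b^+.\tag{4}$$

The same holds with $(b,b^+)$ replaced by $(-b,-b^-)$.

*Proof:* By regularity we can perturb $y^\circ$ so as to move a small mean amount $\varepsilon$ from every $t\in\Lambda$ to $t^+$. The mean load is unchanged and the mean carry-over grows by $\varepsilon$. Hence $B>0$.

Each $W_\theta$ is contained in $\Lambda$ or disjoint from it. Take a plan $y_\theta\in F^*_\theta$ with $x_y=x^*$ on $\Lambda$, and replace it by $y^\circ$ on the types with $W_\theta\cap\Lambda=\emptyset$. The result is optimal and has the same carry-over. So $b^+$ is the maximum of a linear function over a face of $\mathcal Y$, subject only to $x_y=x^*$ on $\Lambda$. Let $\kappa$ be an optimal multiplier of this linear program. Then (4) holds with $\psi(\theta)=\max_{r\in F^*_\theta}\big(b(r)-\langle\kappa,r\rangle\big)$. The argument for $-b$ is identical. ∎

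### C. The Optimal Variance

Define

$$V_0:=\sum_{t=1}^T(x^*(t)-m)^2,\qquad V_1(h):=\sum_C\sum_{i=1}^{k_C}\frac{v_{C,i}}{k_C-i+1},\qquad \Gamma:=\sum_\Lambda\frac{\sigma_\Lambda^4}{k_\Lambda B_\Lambda^2}.$$

Here $C$ ranges over the finite pools that start on day 2, and $\Lambda$ over the perpetual pools. Put $c_h:=\pi^2$ for finite $h$, and $c_\infty:=\pi^2/6$.

**Theorem 1:** Fix $\mu$, a regular $d$, and $h\in\{0,1,\dots,\infty\}$. As $N\to\infty$,

$$V_N(h)=N^2V_0+NV_1(h)+c_h\Gamma+o(1).$$

*Proof:* The upper bound follows from Theorem 3. The lower bound is in the appendix. ∎

For $h\ge T-1$ only $v_1$ can be nonzero, so $V_1(h)=V_1(\infty)$. A perfect day-ahead forecast therefore removes the whole loss of order $N$. No fixed forecast horizon removes the factor six in the last term.

A *long-run law* of a sequence is a weak limit point of the averages of the laws of its first $J$ terms.

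**Theorem 2:** In the setting of Theorem 1, take any policies with lookahead $h$ and cost $V_N(h)+o(1)$, and let $u:=X-Nx^*$.

1. If $t$ lies in a finite pool, then $\bar E\,\big(u(t+jT)-q(t+jT)\big)^2\to0$.
2. If $t$ lies in a perpetual pool with $\sigma>0$, then the long-run laws of $kB\,u(t+jT)/\sigma^2$ converge weakly. The limit has density

$$\frac{2\pi^2}{(\pi^2+y^2)^2}\quad\text{if }h<\infty,\qquad\qquad \frac{y\coth y-1}{\sinh^2y}\quad\text{if }h=\infty .$$

*Proof:* In the appendix. ∎

## IV. DECENTRALIZED REAL-TIME ALGORITHM

### A. Control of a Perpetual Pool

The utility treats each perpetual pool as a battery with state $Nz_j$. On day $j$ it serves an extra amount $w_j$, and

$$Nz_j=Nz_{j-1}+\xi_{j-1}-w_j,\qquad z_j\in[0,\beta].\tag{5}$$

**Lemma 1:** Fix $\beta,\eta>0$ and $h$. There are sequences satisfying (5) with

$$\bar Ew_j^8=O(1),\qquad \bar Ew_j^2\le c_h\sigma^4/\beta^2+\eta+o(1).$$

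If $h<\infty$, then $z_1$ is independent of the arrivals, and $(z_j,w_j)$ is a function of $(z_{j-1},\xi_{j-1})$.

*Proof:* If $\sigma=0$, take $w_j=0$ and $z_j$ constant. Let $\sigma>0$. We treat $h<\infty$ here and $h=\infty$ in the appendix.

Choose a density $\rho$ that is smooth and positive on $(0,\beta)$, zero elsewhere, and proportional to $(x(\beta-x))^{30}$ near the endpoints. By taking $\sqrt\rho$ close to $\sqrt{2/\beta}\,\sin(\pi x/\beta)$ in $H_0^1$, we can arrange that

$$\frac{\sigma^4}{4}\int\frac{\rho'^2}{\rho}\le\frac{\pi^2\sigma^4}{\beta^2}+\eta .\tag{6}$$

Let $H$ be its distribution function, and put $H_N(x):=E\,H(x-\xi_1/N)$ and $\Psi:=H^{-1}\circ H_N$. Draw $z_1$ from $\rho$ and set

$$z_j:=\Psi(z_{j-1}+\xi_{j-1}/N).$$

Every $z_j$ then has density $\rho$, and $w_j=N(x-\Psi(x))$ at $x=z_{j-1}+\xi_{j-1}/N$.

Let $D(x)$ be the distance from $x$ to the complement of $(0,\beta)$, and suppose $D=D(x)\ge N^{-1/3}$. Within distance $D/2$ of $x$ we have $\rho\asymp D^{30}$, $\rho'=O(D^{29})$ and $\rho''=O(D^{28})$. Taylor's formula and Remark 1 give

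$$H_N(x)-H(x)=\frac{\sigma^2\rho'(x)}{2N}+O(D^{28}N^{-3/2}).$$

This is $O(D^{29}/N)=o(D^{31})$, so $|\Psi(x)-x|=O(1/(DN))$. The mean value theorem now gives

$$N(x-\Psi(x))=-\frac{\sigma^2\rho'(x)}{2\rho(x)}+O\big(N^{-1/6}/D\big).$$

Consider the event that $D(z_{j-1})\ge2N^{-1/3}$ and $|\xi_{j-1}|\le N^{2/3}$. On it, $|w_j|\le K/D(z_{j-1})$, and this bound has a finite eighth moment. The complement has probability $O(N^{-31/3})$. Since $|w_j|\le N\beta+|\xi_{j-1}|$ always, the complement contributes $o(1)$ to $Ew_j^8$. Hence $Ew_j^8=O(1)$.

Also $w_j+\sigma^2\rho'(z_{j-1})/(2\rho(z_{j-1}))\to0$ in probability. Therefore $Ew_j^2$ converges to the left side of (6). ∎

### B. The Pool Balancing Algorithm

Fix $\eta\in(0,1)$. For each perpetual pool put $\beta:=(1-\eta)B$ and

$$y^z:=\eta y^\circ+(1-\eta)y^-+\frac zB\,(y^+-y^-),\qquad 0\le z\le\beta .$$

This is a convex combination of optimal plans. Its mean carry-over is $b_0+z$ for a constant $b_0$. An EV with $W_\theta\neq\emptyset$ has *slack*

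$$s_\theta:=\frac\eta2\min_{t\in W_\theta}\min\{y^\circ_\theta(t)-\underline r(t),\ \overline r(t)-y_\theta^\circ(t)\}>0 .$$

On $W_\theta$, both $y^\circ_\theta$ and $y_\theta^z$ stay at least $2s_\theta$ away from the rate bounds. For EV $n$, let $s_n(t)$ be its slack if both $t$ and $t^+$ lie in its shifted set $W_\theta$, and zero otherwise.

---

**Algorithm 1** Real-time pool balancing (RTPB)

**Input:** The utility knows $N,\mu,d$ and publishes the pools and plans once. Each EV knows its own type.

**Output:** The charging rates $r_n(t)$, slot by slot.

i) At the start of day $j$, the utility computes $(z_j,w_j)$ by Lemma 1 for each perpetual pool and broadcasts $z_j$. It sets $q(t):=w_j/k$ on that day's slots of the pool. In finite pools it uses the target (2).

ii) An EV $n$ of day $j$ takes $y_\theta^{z_j}$ as its reference profile $y_n$ if $W_\theta$ is a nonempty subset of a perpetual pool. Otherwise it takes $y_\theta^\circ$.

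iii) At slot $t$, the utility collects the sums

$$\tilde X(t):=Nd(t)+\sum_ny_n(t),\qquad A(t):=\sum_ns_n(t),$$

and updates the ledger of the pool of $t$:

$$e(t):=e(t^-)+\tilde X(t)-Nx^*(t)-q(t).$$

It broadcasts $\alpha(t)$, the point of $[-1,1]$ nearest to $e(t)/A(t)$, or zero if $A(t)=0$.

iv) Each EV charges at rate

$$r_n(t):=y_n(t)+\alpha(t^-)s_n(t^-)-\alpha(t)s_n(t).$$

---

Terms involving a nonexistent $t^-$ are zero. To start, set $\alpha=0$ on day 1 and in finite pools that begin before day 2. The ledger of a perpetual pool is initialized at the end of day 1 by (7) below.

*Remark 2:* In each slot the utility needs at most three sums, namely $\tilde X$, $A$ and $G_i$, and it broadcasts one number. Each perpetual pool adds one sum, $\xi_j$, and one broadcast number per day. No individual type is needed by the utility.

The algorithm works on two time scales. Step (iv) passes fluctuations of size $\sqrt N$ from one slot to the next, using a small share of the flexibility. Step (ii) uses the rest to store the imbalance of size $N$ that builds up over many days.

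**Theorem 3:** Fix $\mu$, a regular $d$, $h$ and $\eta$. Algorithm RTPB has lookahead $h$ and is feasible for every realization of the arrivals. Its cost satisfies

$$V\le N^2V_0+NV_1(h)+\frac{c_h\Gamma}{(1-\eta)^2}+T\eta+o(1).$$

If $\eta\to0$ slowly enough with $N$, it attains the expansion in Theorem 1.

*Proof:* All quantities used at slot $t$ are known with lookahead $h$. Step (iv) preserves the sum of each profile and changes it only on $W_\theta$, by at most $2s_\theta$ per slot. Thus $r_n\in F^*_\theta$ always.

We claim that $\bar Ee(t+jT)^8=O(N^4)$ for every $t$. In a finite pool, $e(t)$ is a fixed linear combination of centered sums, which proves the claim. By (3), it also vanishes at the last slot of the pool.

In a perpetual pool, let $P_j$ be the total carry-over of the reference profiles of day $j$. Over that day the ledger changes by $P_{j-1}-P_j+\xi_j-w_j$. By (5) and induction, its value at the end of day $j$ is

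$$N(b_0+z_j)+\xi_j-P_j .\tag{7}$$

Since $y^z$ is affine in $z$, the difference $P_j-N(b_0+z_j)$ is a convex combination of two centered sums, those for $z=0$ and $z=\beta$. This holds however $z_j$ depends on the arrivals. In the same way, since every $y^z$ is optimal, $|\tilde X(t)-Nx^*(t)|$ is bounded on day $j$ by $KN|z_j-z_{j-1}|$ plus the absolute values of four centered sums. Finally, $N|z_j-z_{j-1}|\le|\xi_{j-1}|+|w_j|$. Remark 1 and Lemma 1 now give the claim.

Put $\chi:=e-\alpha A$, so that $|\chi|=(|e|-A)^+$. Summing step (iv) over the EVs gives

$$u(t)=q(t)+\chi(t)-\chi(t^-).\tag{8}$$

At the last slot of a finite pool, $\chi=0$. At any other slot, $EA(t)=2a_tN$ with $a_t>0$ periodic, and

$$|\chi|^p\le e^8/(a_tN)^{8-p}+|e|^p\,\mathbf 1\{A<a_tN\}.$$

The claim, Hölder's inequality and Remark 1 yield

$$\bar E|\chi(t+jT)|^p=O(N^{p-4}),\qquad p=2,3.\tag{9}$$

Since $\bar Eq^2=O(N)$, it follows that $\bar Eu^2=\bar Eq^2+o(1)$ at each slot of the day.

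Now expand $(X-Nm)^2=\big(N(x^*-m)+u\big)^2$. The cross term has long-run mean zero, because $r_n\in F_\theta^*$ implies $\langle x^*-m,r_n\rangle=\langle x^*-m,y_\theta^\circ\rangle$. The first square contributes $N^2V_0$. The finite pools contribute $NV_1(h)+o(1)$ by (3). Each of the at most $T$ perpetual pools contributes $\bar Ew_j^2/k+o(1)$, which Lemma 1 bounds. ∎

## V. CASE STUDIES

The numbers in this section are evaluations of the formulas above, not simulations.

**Time-Homogeneous Arrivals:** Let $d$ be constant. Let each EV have a rate sum $R$, a rate limit $r^{\max}$ and a window of $\tau\le T$ slots, independent of its uniformly distributed arrival slot. Assume that $\tau\ge2$ and $0<R<\tau r^{\max}$ hold together with positive probability. Let $\ell$ be the *laxity* of an EV: the distance between the centers of mass of its earliest and latest feasible profiles, or zero if $R=0$.

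**Corollary 1:** Under these assumptions,

$$\frac{V_N(0)}T\to\pi^2\left(\frac{E[R^2]}{E[R\ell]}\right)^2,\qquad \frac{V_N(\infty)}T\to\frac{\pi^2}6\left(\frac{E[R^2]}{E[R\ell]}\right)^2 .$$

*Proof:* Charging at the constant rate $R/\tau$ gives a flat mean load and satisfies Definition 2. All slots form one perpetual pool, so $V_0=V_1=0$, $k=T$ and $\sigma^2=E[R^2]$.

The earliest and latest plans also have flat mean load, and they minimize and maximize the carry-over of each type. Energy drawn $i$ slots after arrival is carried over with probability $i/T$. Hence $B=E[R\ell]/T$, and Theorem 1 applies. ∎

This solves the large-fleet, slotted version of the centralized problem left open in [6]. Constant-rate charging, the optimal rule without communication in [6], has variance $(N/T)E[R^2/\tau]$, which grows linearly.

For example, take 15-minute slots and EVs that need 9.9 kWh within 13 hours at up to 3.3 kW. The optimal standard deviation of the *total* load tends to 3.11 kW in real time and 1.27 kW offline. Both are below the power of one charger. Constant-rate charging gives 56 kW at $N=10^4$.

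**An Overnight Valley:** Suppose there is a finite pool of $k$ slots whose real-time variances $v_i$ are equal and positive for $i\le l$, and zero afterwards. The ratio of its real-time to its offline contribution to $V_1$ is $\frac kl\sum_{i\le l}(k-i+1)^{-1}$. For $k=32$ this is 1.23 when $l=12$, and 4.06 when $l=32$.

**Comparison with Algorithm RTODC of [1]:** Let $T=2$ and $d=0$, with all rate limits equal to 2. Half of the EVs have window $\{1,2\}$ and $R=2$. The others arrive at slot 2, with window $\{2\}$ and $R=1$. Then $x^*\equiv3/4$, $v_1=2$ and $v_2=1/2$, so Algorithm RTPB has cost $3N/2+o(1)$.

Algorithm RTODC does not use arrival statistics. At slot 1 it sees only the first group, and splits their demand evenly. Its mean loads are $N/2$ and $N$, so its cost is at least $N^2/8$.

## VI. EXTENSIONS

### A. Tracking and Uncertain Base Load

To make the total load track a periodic profile $NG$, replace $d$ by $d-G$. The daily squared tracking error is then $V+TN^2m^2$, with $m$ computed from $d-G$. The theorems apply whenever $d-G$ is regular.

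Types with $\underline r=\overline r$, of either sign, are already allowed. They model random inflexible loads and generators.

### B. Other Convex Costs

Over a finite horizon, one offline schedule is optimal for all strictly convex costs [1, Theorem 2]. This has no real-time counterpart.

**Corollary 2:** In the setting of Corollary 1, real-time policies with cost $V_N(0)+o(1)$ have a long-run mean of $|X-Nm|^3$ that tends to infinity. Algorithm RTPB with fixed $\eta$ keeps this mean bounded. Hence, for large $N$, no real-time policy minimizes both the quadratic and the cubic cost.

*Proof:* The first density in Theorem 2 has an infinite third absolute moment, so Fatou's lemma gives the first statement. The second follows from (8), (9) and Lemma 1. ∎

## VII. CONCLUSIONS

For Poisson fleets with known statistics and regular periodic base load, we found the least real-time and offline load variances up to a vanishing additive error. A decentralized protocol without iterations attains the real-time value to that accuracy.

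The results take the long-run average first and then let $N$ grow, with $T$ fixed. They give no rate for the $o(1)$ term. Irregular base loads, shocks common to the whole fleet, and network constraints are not covered.

## APPENDIX

### A. A Single Battery

In this part the $\xi_j$ are i.i.d. with mean zero, variance $N\sigma^2>0$, and all $L^p$ norms $O(\sqrt N)$. Let $\beta_N\to\beta>0$, and put

$$\lambda:=\sigma^2/\beta,\qquad \varphi(c):=\frac{c}{e^{2c/\lambda}-1}.$$

We use the identities

$$w^2=2\int_0^\infty\big[(w-c)^++(-w-c)^+\big]dc,\qquad 4\int_0^\infty\varphi(c)\,dc=\frac{\pi^2\lambda^2}6 .\tag{10}$$

The decomposition into levels $c$ follows [10], and the use of Fisher information follows [9]. We prove the discrete versions that we need.

For $c>0$, put $Z'_j:=Z_{j-1}+\xi_j-c$, and let $Z_j$ be the point of $[0,N\beta_N]$ nearest to $Z_j'$. This is a Feller chain on a compact interval, so we may take it stationary. Its overflow is $O_j:=(Z_j'-N\beta_N)^+$ and its underflow is $I_j:=(-Z'_j)^+$.

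**Lemma 2:** $EO_j\to\varphi(c)$.

*Proof:* Stationarity gives $EI_j=EO_j+c$. Choose $f$ with three bounded derivatives and $f'(x)=e^{2cx/\sigma^2}$ on $[0,\beta+1]$. On this interval $\sigma^2f''/2-cf'=0$, so Taylor's formula gives

$$N\,E\big[f(Z_j'/N)-f(Z_{j-1}/N)\big]=o(1).$$

By stationarity we may replace $Z_{j-1}$ by $Z_j$. Expanding at the two endpoints then gives

$$e^{2c\beta_N/\sigma^2}EO_j-EI_j=o(1)+O\big(E[O_j^2+I_j^2]/N\big).$$

Since $O_j+I_j\le|\xi_j-c|$, we have $E[O_j^2+I_j^2]\le N^{2/3}E[O_j+I_j]+o(1)$. Therefore $(e^{2c/\lambda}-1+o(1))EO_j=c+o(1)$. ∎

*Proof of Lemma 1 for $h=\infty$:* Take $\beta_N=\beta$, write $S_j=Nz_j$, and shift the index of $\xi$. Then $w_j=S_{j-1}+\xi_j-S_j$. Divide the days into blocks of length $J=\lceil N^8\rceil$. On each block minimize $\sum w_j^2$ over $S_j\in[0,N\beta]$, with $S=0$ at both ends. The optimality conditions inside a block are

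$$w_{j+1}>w_j\ \Rightarrow\ S_j=0,\qquad w_{j+1}<w_j\ \Rightarrow\ S_j=N\beta .\tag{11}$$

As in [1, Theorem 2], they involve only the order of the $w_j$. So the same sequence minimizes $\sum w_j^8$. Compare it with the causal sequence already constructed, with its two end states reset to zero. This gives $\bar Ew_j^8\le K+KN^8/J=O(1)$.

Consider a maximal run of days with $w_j>c$ that does not touch an end of the block. By (11), it starts with an empty battery and ends with a full one. Summing over the run,

$$\sum(w_j-c)=\sum(\xi_j-c)-N\beta\le\sum O_j .$$

Runs touching the ends add at most $2N\beta$ per block. By Lemma 2, $\bar E(w_j-c)^+\le\varphi(c)+o(1)$. Reflecting the battery gives the same bound for $-w_j$. Both quantities are at most $K\min\{1,c^{-5}\}$, so we may integrate in (10). This yields $\bar Ew_j^2\le\pi^2\lambda^2/6+o(1)$. ∎

**Lemma 3:** Suppose $S_j\in[0,N\beta_N]$ and

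$$S_j=S_{j-1}+\xi_j-w_j+\zeta_j,\qquad \bar E|\zeta_j|\to0,\qquad \bar Ew_j^2=O(1).$$

Let $w$ be a subsequential weak limit, as $N\to\infty$, of the law of $w_j$ under $\bar E$.

1. We have $Ew^2\ge\pi^2\lambda^2/6$. In case of equality, $w/\lambda$ has the second density of Theorem 2.
2. If $\xi_j$ is independent of $S_{j-1}$, then $Ew^2\ge\pi^2\lambda^2$. In case of equality, $w/\lambda$ has the first density of Theorem 2.

*Proof:* 1) Since $0\le S_j\le N\beta_N$,

$$O_j+(Z_j-S_j)^+=(Z_j'-S_j)^+\le(Z_{j-1}-S_{j-1})^++(w_j-c)^++|\zeta_j| .$$

Apply $\bar E$ and Lemma 2. The $w_j$ are uniformly integrable, so $E(w-c)^+\ge\varphi(c)$. The same holds for $-w$, and (10) gives the bound. Equality forces $E(\pm w-c)^+=\varphi(c)$ for all $c>0$. Differentiating twice gives the density. There is no atom at zero, since $\varphi'(0+)=-1/2$.

2) Let $f$ have three bounded derivatives, and put $x_j:=S_{j-1}/N$. Apply the increments $\xi_j$, $-w_j$ and $\zeta_j$ one at a time to $Nf(S/N)$.

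- The first changes it by $\sigma^2f''(x_j)/2+O(N^{-1/2})$ in conditional mean.
- The second changes it by $-w_jf'(x_j)+O\big((|\xi_jw_j|+w_j^2)/N\big)$.
- The third changes it by $O(|\zeta_j|)$.

The total change has $\bar E$-mean zero. Hence any joint limit $(x,w)$ of $(x_j,w_j)$ satisfies

$$\frac{\sigma^2}2E f''(x)=E[wf'(x)],\qquad 0\le x\le\beta .$$

So the distributional derivative of the law of $x$ is that law multiplied by $-2E[w\,|\,x]/\sigma^2$. This is a finite measure, so $x$ has a density $\rho$. The derivative then also has a density. Thus $\rho$ is absolutely continuous on $\mathbb R$, it vanishes outside $(0,\beta)$, and $E[w\,|\,x]=-\sigma^2\rho'(x)/(2\rho(x))$. The inequalities of Jensen and Wirtinger give

$$Ew^2\ge\frac{\sigma^4}4\int\frac{\rho'^2}\rho=\sigma^4\int\big((\sqrt\rho)'\big)^2\ge\frac{\pi^2\sigma^4}{\beta^2}.$$

Equality forces $\rho(x)=(2/\beta)\sin^2(\pi x/\beta)$ and $w=-\pi\lambda\cot(\pi x/\beta)$. A change of variables gives the stated density. ∎

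### B. Reduction of the Fleet to Its Pools

Take any sequence of policies with lookahead $h$. Such policies may move energy between pools, and we first bound what this costs.

Let $g$ be the least gap between distinct values of $x^*$, with $g=1$ if $x^*$ is constant. Given $r\in F_\theta$, reset its coordinates with $x^*\ne p_\theta$ as in (1). Restore the sum by moving the remaining coordinates proportionally toward their upper or lower bounds. This produces $\hat r\in F_\theta^*$. The second step moves no more in $\ell^1$ than the first, so

$$\langle x^*,r-\hat r\rangle=\sum_t|x^*(t)-p_\theta|\,|r(t)-\hat r(t)|\ge\frac g2\|r-\hat r\|_1 .\tag{12}$$

Let $\Delta_j$ be the sum of $\|r_n-\hat r_n\|_1$ over the EVs of day $j$, and put $\delta:=\bar E\Delta_j$. Let $U_\Lambda$ be the $\bar E$-mean of the daily sum of $u^2$ over $\Lambda$. Let $U_{\rm fin}$ be the $\bar E$-mean of the daily sum of $(u-q)^2$ over all finite pools.

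**Lemma 4:** For large $N$,

$$V\ge N^2V_0+NV_1(h)+\frac{gN}2\delta+U_{\rm fin}+\sum_\Lambda U_\Lambda-o(1).\tag{13}$$

*Proof:* We have $\langle x^*-m,r_n\rangle=\langle x^*-m,y_\theta^\circ\rangle+\langle x^*,r_n-\hat r_n\rangle$. Expanding the square as in Theorem 3 and using (12),

$$V\ge N^2V_0+gN\delta+\bar E\sum_{t\in\text{day }j}u(t)^2 .$$

In a finite pool starting on day $j$, (3) gives

$$\sum_i\big(u(t_i)-q(t_i)\big)=\epsilon,\qquad |\epsilon|\le\Delta_{j-1}+\Delta_j+\Delta_{j+1}.$$

The difference $u(t_i)-q(t_i)$ is known at slot $t_i$, and $q(t_i)$ is a martingale for the information of the policy. Hence

$$\sum_iEu(t_i)^2=\sum_iEq(t_i)^2+\sum_iE\big(u(t_i)-q(t_i)\big)^2+2E[q(t_k)\epsilon].$$

The quantity $|\epsilon|$ is at most a constant times the number of EVs of three days. By Remark 1, $E|q(t_k)\epsilon|\le N^{2/3}E|\epsilon|+o(1)$. Sum over the pools and average over days. The loss $KN^{2/3}\delta$ is at most $gN\delta/2$ for large $N$. ∎

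The next lemma shows that no policy with small deviations can store appreciably more than $NB$ in a perpetual pool.

**Lemma 5:** Let $\Lambda$ be perpetual with $\sigma>0$, and suppose $\delta\to0$ and $U_\Lambda=O(1)$. Let $w_j$ be the sum of $u$ over the slots of $\Lambda$ on day $j$. After a fixed shift of the index of $\xi$, the hypotheses of Lemma 3 hold with $\beta=B$. If $h<\infty$, so does the independence hypothesis of its second part.

*Proof:* Define $\hat u$ and $\hat w_j$ from the profiles $\hat r_n$. The sum of $|u-\hat u|$ over day $j$ is at most $\Delta_{j-1}+\Delta_j$. Let $Q_j$ be the sum of $b(\hat r_n)$ over the EVs of day $j$. Conservation of energy gives

$$Q_j=Q_{j-1}+\xi_j-\hat w_j .\tag{14}$$

Fix an integer $M$, and let $n_i$ be the number of EVs of day $i$. Summing (4) over the EVs of days $j+1,\dots,j+M$ gives

$$\sum_{i=j+1}^{j+M}Q_i\le MNb^++\sum_{t=jT+1}^{(j+M)T}\kappa(t)\hat u(t)+K(n_j+n_{j+M})+\text{a centered sum}.$$

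The term with $n_j+n_{j+M}$ accounts for profiles that cross the two ends of this period. By (14), $|Q_i-Q_j|$ is at most the sum of $|\xi|+|\hat w|$ over these days. Since $\kappa$ is supported on $\Lambda$, we obtain

$$Q_j\le Nb^++KN/M+K(Y_1+Y_2+Y_3),$$

with $K$ independent of $M$. Here $Y_1$ is the sum of $|u|$ over the slots of $\Lambda$ in these days, $Y_2=\Delta_j+\dots+\Delta_{j+M}$, and $Y_3$ is a sum of absolute values of centered sums.

For fixed $M$ we have $\bar EY_1^2=O(1)$, $\bar EY_2\to0$ and $\bar EY_3^4=O(N^2)$. Given $\varepsilon>0$, choose $M$ with $K/M\le\varepsilon/2$. Apply $(y-\gamma N)^+\le y^p/(\gamma N)^{p-1}$ with a small constant $\gamma$, taking $p=2$ for $Y_1$ and $p=4$ for $Y_3$. This proves the first of the limits

$$\bar E\big(Q_j-N(b^++\varepsilon)\big)^+\to0,\qquad \bar E\big(N(b^--\varepsilon)-Q_j\big)^+\to0 .\tag{15}$$

The second follows in the same way from the last statement of Property 3.

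Put $L:=\lceil h/T\rceil+1$ if $h<\infty$, and $L:=0$ otherwise. Let

$$Q_j':=Q_j+\xi_{j+1}+\dots+\xi_{j+L}.$$

Then $Q'_j=Q'_{j-1}+\xi_{j+L}-\hat w_j$. By Remark 1, (15) holds for $Q'_j$ and every $\varepsilon>0$. It therefore holds for some sequence $\varepsilon_N\to0$.

Let $\beta_N:=B+2\varepsilon_N$, and let $S_j$ be the point of $[0,N\beta_N]$ nearest to $Q_j'-N(b^--\varepsilon_N)$. The two projection errors and $w_j-\hat w_j$ make up a term $\zeta_j$ with $\bar E|\zeta_j|\to0$, as required.

Finally, let $h<\infty$. The EVs of day $j-1$ finish by the end of day $j$, when the policy knows no arrivals beyond day $j+L-1$. So $S_{j-1}$ is independent of $\xi_{j+L}$. ∎

### C. Proofs of Theorems 1 and 2

For the lower bound in Theorem 1, it suffices to consider policies with

$$V\le N^2V_0+NV_1(h)+c_h\Gamma+1 .$$

Lemma 4 then gives $\delta=O(1/N)$ and $U_\Lambda=O(1)$. In each perpetual pool,

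$$U_\Lambda=\frac1k\bar Ew_j^2+\bar E\sum_{t\in\Lambda\cap\text{day }j}\Big(u(t)-\frac{w_j}k\Big)^2 .\tag{16}$$

By Lemmas 5 and 3 and Fatou's lemma, $\bar Ew_j^2\ge c_h\sigma^4/B^2-o(1)$. This is trivially true when $\sigma=0$. Substituting into (13) proves the lower bound, and with Theorem 3 it proves Theorem 1.

Now suppose $V=V_N(h)+o(1)$. By Theorem 1, all these inequalities are tight up to $o(1)$. Thus $U_{\rm fin}\to0$, which is part 1 of Theorem 2. In each perpetual pool, the last term of (16) tends to zero and $\bar Ew_j^2\to c_h\sigma^4/B^2$. Every weak limit of $w_j$ therefore attains equality in Lemma 3, and $ku(t+jT)$ has the same limit. This is part 2. ∎
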